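# On the Almost Everywhere Pointwise Minimax Rates of Additive Regression under an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ have an arbitrary unknown distribution $\mu$ on $[0,1]^d$, and let $m(x)=E(Y|X=x)$ be a sum of functions of $r$ coordinates each, all Hölder of a known order $\beta>0$. Assume that the error has a bounded conditional moment of order $p\ge2$. We show that at $\mu$-almost every $x$ a linear estimate has $L_p$ error $O(n^{-\beta/(2\beta+r)}\exp\{(\log n)^{1-\alpha}\})$ for some $\alpha>0$, uniformly over Hölder balls. Thus, up to a factor $n^{o(1)}$, Stone's dimensionality reduction principle holds for the minimax risk and for confidence intervals at almost every point, with no condition on $\mu$. The extra factor cannot be reduced to a power of $\log n$: for $r=1$, $d\ge3$ and normal errors, there is a design that forces a loss of $\exp(c\sqrt{\log n})$ at every point of its support for infinitely many $n$. The upper bound rests on a theorem about linear dependencies among sparse vectors.

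## 1. Introduction and the main results

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^d\times R$. Fix $\beta>0$ and $1\le r\le d$, and let $l$ be the largest integer less than $\beta$. Let $\mathcal H$ consist of the functions on $[0,1]^r$ whose derivatives of orders $0,\dots,l$ are bounded by 1, those of order $l$ being Hölder with exponent $\beta-l$ and constant 1. Put

$$\mathcal A=\Big\{\sum_{J\subset\{1,\dots,d\},\ |J|=r}g_J(x_J):\ g_J\in\mathcal H\Big\},\qquad \gamma=\frac{\beta}{2\beta+r}. \tag{1}$$

The case $r=1$ is the additive model. For $w\in R^n$ define

$$B_n(x,w)=\sup_{f\in\mathcal A}\Big|\sum_{i=1}^nw_if(X_i)-f(x)\Big|,\qquad \Delta_n(x)=\min_w\Big\{B_n(x,w)^2+\sum_{i=1}^nw_i^2\Big\}^{1/2}. \tag{2}$$

The minimizer $\{W_{ni}(x)\}$ is unique and is a continuous function of $x,X_1,\dots,X_n$. We estimate $m(x)$ by

$$m_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i. \tag{3}$$

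This is the classical minimax linear construction (see Donoho [11]). The problem is to bound $\Delta_n(x)$ when nothing is known about the law $\mu$ of $X$.

Following Devroye [2], Wei and Su [1] proved that a nearest neighbor estimate of a Lipschitz function has $L_p$ error $O(n^{-1/(d+2)})$ at $\mu$-almost every point, whatever $\mu$ may be. They used the fact that small balls around almost every point have mass at least proportional to their volume. Stone [4, 5] showed that in the model (1) the dimension in the integrated rate drops from $d$ to $r$. We ask whether the distribution-free pointwise statement of [1] survives this reduction.

The pointwise theory of additive regression known to us, such as [6, 7, 8], requires design densities that are suitably bounded from below. The recent minimax theory for dependent designs in [9] also works with densities. For arbitrary $\mu$, rates are known for the error in $L_2(\mu)$ ([10], Chapter 22). They yield almost everywhere rates for each fixed $m$, but the exceptional set and the constants then depend on $m$. They do not give these rates for the minimax risk at a point, or for confidence intervals. The distinction matters: under the uniform design, a Sobolev ball of order one on $[0,1]$ has integrated rate $n^{-1/3}$ but pointwise minimax rate $n^{-1/4}$.

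**Theorem 1.** There is $\alpha=\alpha(d,r,\beta)>0$ with the following property. For every $\mu$ on $[0,1]^d$, for $\mu$-almost every $x$ and every $p\ge2$, there is $n_0=n_0(\mu,x,p)$ such that

$$\{E\Delta_n(x)^p\}^{1/p}\le n^{-\gamma}\exp\{(\log n)^{1-\alpha}\},\qquad n\ge n_0. \tag{4}$$

For the same $x$ and $n$, if

(i) $m\in L\mathcal A$,

(ii) $E(|Y-m(X)|^p\mid X)\le\sigma^p$ almost surely,

then

$$\{E|m_n(x)-m(x)|^p\}^{1/p}\le c_p(L+\sigma)\,n^{-\gamma}\exp\{(\log n)^{1-\alpha}\}. \tag{5}$$

Neither the exceptional set nor $n_0$ depends on $m$ or on the errors. By Chebyshev's inequality, under (i) and (ii) the interval $m_n(x)\pm(L+\sigma\varepsilon^{-1/2})\Delta_n(x)$ has coverage at least $1-\varepsilon$ for all $x$, $n$ and $\mu$. Its length is bounded by (4). Note that (ii) is a conditional bound, whereas [1] assumes only $E|Y|^p<\infty$.

The exponent $\gamma$ is optimal already for the uniform design [3]. The next theorem shows that some additional factor is unavoidable.

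**Theorem 2.** Let $r=1$ and $d\ge2$, and let $Y-m(X)$ be standard normal and independent of $X$. There are a distribution $\mu$ on $[0,1]^d$, a constant $c>0$ and infinitely many $n$ such that, at every $x$ in the support of $\mu$,

$$\inf_{\hat m}\sup_{m\in\mathcal A}E|\hat m-m(x)|\ \ge\ \begin{cases}n^{-\gamma}(\log n)^c,&d=2,\\ n^{-\gamma}\exp(c\sqrt{\log n}),&d\ge3.\end{cases} \tag{6}$$

The infimum is over all estimates, including those that use $\mu$.

For additive models with $d\ge3$, the logarithm of the worst loss therefore lies between $c(\log n)^{1/2}$ and $(\log n)^{1-\alpha}$. We do not determine the exact power.

Balls around $x$ may contain too few observations to give (5). Distant points must be combined, as in the additive identity $m(u,v)=m(u,v')+m(u',v)-m(u',v')$, and an arbitrary design need not contain any prescribed pattern of this kind. The following result supplies a substitute.

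**Theorem 3.** Let $q\ge1$, $a=1/(q2^{q+4})$, $D\ge D_0(q)$ and $K=\exp\{(\log D)^{1-a}\}$. If $\lceil DK\rceil$ vectors in $R^D$ have at most $q$ nonzero coordinates each, then one of them is a linear combination of the others with coefficients whose absolute values sum to at most $K$.

For incidence vectors of bipartite graphs this follows from the Moore bound [12], which provides a short cycle. For $q\ge3$ there may be no short dependency: in a random hypergraph of this density, every dependency involves $D^{1-o(1)}$ edges (see [13] for the hypergraph Moore bound). Theorem 3 says that one coefficient can nevertheless carry a fraction $D^{-o(1)}$ of the total weight.

Its proof adapts three ideas from other subjects. That expansion of small sets limits the number of large eigenvalues is due to Arora, Barak and Steurer [14]. The decomposition of a projection into connected parts is modeled on the Faddeev–Yakubovskii equations [15]. Rescaling vectors to remove concentration goes back to Forster [16]. Vectors decaying along a tree, used for Theorem 2, also occur in [17].

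## 2. Proof of the theorems

Lemmas 1–4 lead to Theorem 3, and Lemma 5 to Theorem 2. The letter $c$ stands for positive constants that may change from place to place. They depend only on $q$ in Lemmas 1–4, and only on $d,r,\beta$ in the statistical arguments.

Fix $q$, take $N$ large in terms of $q$, and put

$$\Lambda=\log N,\qquad \eta=\Lambda^{-2a},\qquad t=\lceil\Lambda^{2qa}\rceil .$$

Let $E_0$ be a set of $N$ points carrying partitions $\pi_1,\dots,\pi_q$. Every subset $E$ inherits these partitions. The letters $S,T,U$ denote nonempty subsets of $\{1,\dots,q\}$. Join two points of $E$ if they share a block of some $\pi_j$, $j\in T$, and call the connected components the *$T$-components* of $E$. For $F\subset E$, let $F^T$ be the set of points of $E$ that share such a block with a point of $F$.

**Lemma 1.** There is $E\subset E_0$ with $|E|\ge\frac12N^{1-2^q\eta}$ such that, for every $T$, every $T$-component $Q$ of $E$ and every $F\subset Q$,

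$$(|F|/|Q|)^{1-\eta}\le\Lambda^2\,|F^T|/|Q|. \tag{7}$$

**Proof.** Let $M_T(F)$ be the largest size of a $T$-component of $F$. Choose a nonempty $E_1\subset E_0$ maximizing $\Phi(F)=|F|\prod_TM_T(F)^{-\eta}$, and write $M_T=M_T(E_1)$. Comparison with $E_0$ gives $|E_1|\ge N^{1-2^q\eta}$.

Starting from $E_1$, repeat the following step as long as possible. If, for some $T$, a subset $F$ of the current set satisfies $\Lambda^2|F^T|<|F|^{1-\eta}M_T^\eta$, delete $F^T$. Here $F^T$ is formed in the current set. The final set $E$ satisfies (7), since $|Q|\le M_T$.

Suppose that more than half of $E_1$ is deleted. Then for some $T$ and $i$, the steps using this $T$ with $2^i\le|F|<2^{i+1}$ delete at least $c|E_1|/\Lambda$ points. Let $E_2$ be the union of their sets $F$. No block of any $\pi_j$, $j\in T$, meets two of these sets. Hence $M_T(E_2)\le2^{i+1}$, while

$$|E_2|=\sum|F|\ge\Lambda^2(2^i/M_T)^\eta\sum|F^T|\ge c\Lambda(2^i/M_T)^\eta|E_1|.$$

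Also $M_S(E_2)\le M_S$ for every $S$. Thus $\Phi(E_2)\ge c\Lambda\Phi(E_1)$, which is impossible for large $N$. ∎

Fix this $E$. From now on, blocks and components are those of $E$. Let $P_T$ be the matrix that averages over $T$-components. A *word* $\omega=(S_1,\dots,S_k)$ has length $|\omega|=k\ge1$ and *type* $S_1\cup\dots\cup S_k$. Put $P_\omega=P_{S_1}\cdots P_{S_k}$ and

$$\Omega_T=\sum_{\omega\text{ of type }T}2^{-(2q+1-|T|)|\omega|}P_\omega .$$

The coefficients sum to at most 1. So $\Omega_T$ is symmetric and nonnegative, with row sums at most 1. Entrywise,

$$\Omega_T\ge4^{-q}P_T,\qquad \Omega_{S_1}\cdots\Omega_{S_k}\le\Omega_T\quad\text{if all }S_i\subsetneq T\text{ and }\bigcup S_i=T. \tag{8}$$

For the second inequality, note that a word $\omega$ can be cut into consecutive pieces in at most $2^{|\omega|}$ ways. Each way contributes a coefficient of at most $2^{-(2q+2-|T|)|\omega|}$.

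**Lemma 2.** For every $T$-component $Q$ and every $f\ge0$ on $Q$,

$$\max_Q\,(\Omega_T)^tf\le e^t\Big(\frac1{|Q|}\sum_Qf^2\Big)^{1/2}. \tag{9}$$

**Proof.** In this proof, norms and inner products refer to the uniform probability $\nu$ on $Q$. Put $\theta_k=(\eta/8)^{k-1}$. We show by induction on $k=|T|$ that every word of type $T$ satisfies

$$\langle1_A,P_\omega1_B\rangle\le9\Lambda^4s^{1+\theta_k}\qquad\text{if }\nu(A),\nu(B)\le s\le1. \tag{10}$$

Write $P_\omega=P_{\omega'}P_UP_{\omega''}$, where $U$ is the first letter at which the union reaches $T$. The function $h=P_UP_{\omega''}1_B$ is constant on $U$-components, with $0\le h\le1$ and $\int h\le s$. If $\omega'$ is empty, then $U=T$ and the left side of (10) is at most $s^2$. This covers $k=1$.

Otherwise $\omega'$ has a type $S\subsetneq T$ with $S\cup U=T$. Put $g=P_{\omega'}^*1_A$ and $\delta=s^{\eta/4}$. Let $A^+$ be the union of the $S$-components in which $A$ has density at least $\delta$, and let $B^+=\{h\ge\delta\}$. Both have measure at most $s/\delta$. Since $(A^+\cap B^+)^T\subset A^+\cup B^+$, (7) gives

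$$\nu(A^+\cap B^+)\le(2\Lambda^2s/\delta)^{1+\eta}\le4\Lambda^4s^{1+\eta/2}.$$

On each $S$-component outside $A^+$, apply the induction hypothesis to $\omega'$ followed by its reversal. Summing gives $\int_{Q\setminus A^+}g^2\le9\Lambda^4\delta^{\theta_{k-1}}s$. We bound $\int gh$ separately on $A^+\cap B^+$, off $A^+$ and off $B^+$:

$$\int gh\le4\Lambda^4s^{1+\eta/2}+3\Lambda^2\delta^{\theta_{k-1}/2}s+\delta s\le9\Lambda^4s^{1+\theta_k}.$$

This proves (10).

Put $\theta=\theta_q$ and $\rho=(1+\theta)/(2+\theta)\ge\frac12+\frac\theta6$. A weighted geometric mean of (10) and the trivial bound $\min\{\nu(A),\nu(B)\}$ gives

$$\langle1_A,\Omega_T1_B\rangle\le9\Lambda^4\{\nu(A)\nu(B)\}^\rho .$$

Define $p_0$ by $1/p_0=\frac12+\frac\theta{12}$. Markov's inequality gives $\int_0^\infty\nu(f>u)^\rho du\le(12/\theta)\|f\|_{p_0}$. Integrating over level sets and using duality, we obtain

$$\|\Omega_Tf\|_{2\kappa}\le A_0\|f\|_2,\qquad \kappa=1+\theta/6,\quad A_0=(36\Lambda^2/\theta)^2.$$

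For $v\ge1$, Jensen's inequality gives $(\Omega_Tf)^v\le\Omega_T(f^v)$. Hence $\|\Omega_Tf\|_{2\kappa v}\le A_0^{1/v}\|f\|_{2v}$, and iteration yields

$$\|(\Omega_T)^tf\|_{2\kappa^t}\le A_0^{7/\theta}\|f\|_2 .$$

Now $t\theta\ge8^{1-q}\Lambda^{2a}$. For large $N$ we therefore have $\kappa^t\ge\Lambda$ and $A_0^{7/\theta}\le e^{t-1}$. Since $|Q|\le e^\Lambda$, the maximum norm is at most $e$ times the $L_{2\kappa^t}$ norm, and (9) follows. ∎

A *system* consists of a nonempty set $Z\subset E$ and maps $a_1,\dots,a_q:Z\to R^{q+1}$ whose values are linearly independent at each point. In $\ell_2(Z;R^{q+1})$, with counting measure, let $V_T$ be the span of the functions $1_Ia_j$, where $j\in T$ and $I$ is a block of $\pi_j$ contained in $Z$. Let $R_T$ be the orthogonal projection onto $V_T$, put $R_\emptyset=0$, and define

$$C_T=\sum_{S\subset T}(-1)^{|T\setminus S|}R_S .$$

Then $R_T=\sum_{S\subset T}C_S$, $C_T=C_TR_T=R_TC_T$ and $\|C_T\|\le2^q$. We regard operators as kernels with matrix entries, and write $|C_T(y,z)|$ for the operator norm of an entry. This entry vanishes unless $y$ and $z$ lie in one $T$-component.

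Let $\ell_T$ minimize $\sum_Z\ell^2$ among the functions $\ell\ge1$ satisfying

$$|C_T(y,z)|\le\ell(y)\ell(z)\,\Omega_T(y,z),\qquad y,z\in Z. \tag{11}$$

These functions form a closed convex set, nonempty by (8), so $\ell_T$ is unique. It depends continuously on $C_T$ among kernels supported on the $T$-components. Indeed, if $\ell$ is feasible for one kernel, then $(1+\varepsilon)\ell$ is feasible for all nearby ones.

The map $\varphi(u)=t^2(u+\sqrt{u\Lambda})$ is an increasing homeomorphism of $[0,\infty)$ with $\varphi(u)\ge u$. Denote its $k$-th iterate by $\varphi_k$, and define the *level* of $y\in Z$ as

$$b(y)=\max_T\ \varphi_{|T|}^{-1}\big(2\log\ell_T(y)\big).$$

**Lemma 3.** If $b^*\ge1$ and a system satisfies $b\le b^*$ on $Z$, then $b<b^*$ on at least half of $Z$.

**Proof.** Fix $T$ and put $u=\varphi_{|T|-1}(b^*)\ge1$. The hypothesis gives

$$|C_S(y,z)|\le e^u\,\Omega_S(y,z)\qquad(S\subsetneq T). \tag{12}$$

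It suffices to find $\ell\ge1$ satisfying (11) and

$$\sum_Z\ell^2\le e^{\varphi(u)/2}|Z|. \tag{13}$$

For then $2\log\ell_T\ge\varphi_{|T|}(b^*)$ on a fraction at most $e^{-\varphi(1)/2}\le2^{-q-1}$ of $Z$, and we can sum over $T$. We construct $\ell$ on one $T$-component $Q$ at a time, restricting all operators to $Z\cap Q$.

If $|T|=1$, then either $C_T=0$ there, or $Q\subset Z$ and $C_T$ projects onto a unit vector $v$. We take $\ell=1$ or $\ell(y)^2=1+4^q|Q||v(y)|^2$ respectively.

Now let $|T|\ge2$, and let $\mathcal S$ be the family of nonempty proper subsets of $T$. Form the column $\mathbf R=(R_S)_{S\in\mathcal S}$, the row $\mathbf C=(C_U)_{U\in\mathcal S}$, and the square array $\mathbf M$ with entries

$$\mathbf M_{S,U}=-\sum_{S'\subset S,\ S'\cup U=T}C_{S'}C_U .$$

Put $G=\mathbf C\mathbf R=R_T-C_T$. We claim that

$$\mathbf RG=(1-\mathbf M)\mathbf R. \tag{14}$$

Expand

$$R_SG-R_S=\sum_{S'\subset S}\sum_{U\in\mathcal S}C_{S'}C_U-\sum_{S'\subset S}C_{S'},$$

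and label each term by the union of its indices. For $T'\subsetneq T$, the terms whose label is contained in $T'$ add up to $R_{S\cap T'}R_{T'}-R_{S\cap T'}=0$. By induction on $T'$, the terms labeled exactly $T'$ add up to zero. Only those labeled $T$ remain. Since $C_U=C_UR_U$, this is (14).

Put $H=ce^{2u}$ with $c$ sufficiently large. By (8) and (12), the kernels of $\mathbf M$ and $\mathbf M^*$ are bounded in norm by $H\Omega_T$. The norms of the kernels of $\mathbf R$, $\mathbf C$ and $\mathbf M$ have row and column sums at most $H$. For $i\ge1$, the operator $\mathbf C\mathbf M^i\mathbf R$ is a signed sum of at most $c^{i+1}$ products. Each product has $2i+2$ factors $C_S$, $S\in\mathcal S$, whose indices have union $T$. Hence

$$|(\mathbf C\mathbf M^i\mathbf R)(y,z)|\le H^{i+1}\Omega_T(y,z). \tag{15}$$

The operator norms of $\mathbf R$, $\mathbf C$ and $\mathbf M$ are at most $c$.

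Put $\lambda=e^{-\sqrt{u\Lambda}}$. Split the singular value decomposition as $\mathbf M=\mathbf M_0+\mathbf M_1$, where $\mathbf M_1$ carries the singular values exceeding $\lambda$. Let $\Pi$ and $\Pi'$ project onto the ranges of $\mathbf M_1^*$ and $\mathbf M_1$. A unit vector $v$ in the range of $\Pi$ equals $(\mathbf M^*\mathbf M)^tv'$ with $\|v'\|\le\lambda^{-2t}$. Thus $|v|\le H^{2t}(\Omega_T)^{2t}|v'|$ pointwise. The same holds for $\Pi'$, so Lemma 2 gives

$$|\Pi(y,y)|,\ |\Pi'(y,y)|\le\Gamma/|Q|,\qquad \Gamma=e^{2t}(H/\lambda)^{4t}. \tag{16}$$

Taking the trace,

$$k_0:=\operatorname{rank}\mathbf M_1\le c\,\Gamma\,|Z\cap Q|/|Q|. \tag{17}$$

Define $\widetilde R=\mathbf C(1-\mathbf M_0)^{-1}\mathbf R$, which has norm at most $c$. We estimate the two parts of

$$C_T=(R_T-\widetilde R)+(\widetilde R-G).$$

Consider first $R_T-\widetilde R$, which vanishes on $V_T^\perp$. By (14),

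$$(R_T-\widetilde R)G=\mathbf C(1-\mathbf M_0)^{-1}\mathbf M_1\mathbf R,$$

and this has rank at most $k_0$. The map $\mathbf R$ is injective on $V_T$. By (14) it sends $V_T\cap\ker G$ into $\ker(1-\mathbf M)$, whose dimension is at most $k_0$. So the range of $G$ has codimension at most $k_0$ in $V_T$, and $R_T-\widetilde R$ has rank at most $2k_0$.

Take the projection onto the sum of the ranges of $R_T-\widetilde R$ and its adjoint, and let $\tau(y)$ be the trace of its $(y,y)$ entry. Then

$$|(R_T-\widetilde R)(y,z)|\le c\sqrt{\tau(y)\tau(z)},\qquad\sum_y\tau(y)\le4k_0. \tag{18}$$

Next, $\widetilde R-G=\sum_{i\ge1}\mathbf C\mathbf M_0^i\mathbf R$. Let $i_0=\lceil\sqrt{\Lambda/u}\,\rceil$. The terms with $i>i_0$ have total norm at most $c\lambda^{i_0}\le c/|Q|$. For $i\le i_0$, expand $(\mathbf M-\mathbf M_1)^i$ according to the first and last occurrences of $\mathbf M_1$:

$$\mathbf M_0^i=\mathbf M^i-\sum_{j+k=i-1}\mathbf M^j\mathbf M_1\mathbf M^k+\sum_{j+h+k=i-2}\mathbf M^j\mathbf M_1\mathbf M_0^h\mathbf M_1\mathbf M^k.$$

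Apart from $\mathbf M^i$ there are at most $i^2$ terms. Each has the form $\mathbf M^j\Pi'O\Pi\mathbf M^k$ with $\|O\|\le c$ and $j+k\le i-1$. By (16), the entries of $\Pi'O\Pi$ have norm at most $c\Gamma/|Q|$. The row and column sum bounds show that, after multiplication by $\mathbf C$ and $\mathbf R$, such a term has entries of norm at most $cH^{i+1}\Gamma/|Q|$. Together with (15) and (8), this gives

$$|(\widetilde R-G)(y,z)|\le H_1\Omega_T(y,z),\qquad H_1=c\,i_0^3H^{i_0+1}\Gamma. \tag{19}$$

By (8), (18), (19) and the Cauchy–Schwarz inequality, the function $\ell=(H_1+c|Q|\tau)^{1/2}$ satisfies (11). By (17) and (18),

$$\sum_{Z\cap Q}\ell^2\le(H_1+c\Gamma)|Z\cap Q|.$$

Finally, $\log(H_1+c\Gamma)\le ct(u+\sqrt{u\Lambda})\le\varphi(u)/2$ for large $N$, uniformly in $u\ge1$. This proves (13). ∎

**Lemma 4.** For every system with $Z=E$ there is $\xi:E\to[0,\infty)$ such that the system $(e^{-\xi}a_j)$ has $b\le1$ everywhere, and $\xi=0$ on at least half of $E$.

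**Proof.** The level $b_\xi$ of the rescaled system is continuous in $\xi$. On the simplex $\{\xi\ge0,\ \sum\xi\le k\}$, compose the map $\xi\mapsto\xi+b_\xi-1$ with the nearest point projection onto the simplex. Brouwer's theorem gives a fixed point $\xi_k$. It maximizes the linear function $\xi\mapsto\sum_y(b_{\xi_k}(y)-1)\xi(y)$ on the simplex.

If $\max b_{\xi_k}\le1$ for some $k$, then $\xi_k$ vanishes wherever $b_{\xi_k}<1$, and Lemma 3 finishes the proof. Otherwise, for every $k$, we have $\sum\xi_k=k$, and $\xi_k$ is supported on the points of maximal level. We derive a contradiction.

Put $\zeta_k=\max\xi_k-\xi_k$. The factors $e^{\zeta_k}$ and $e^{-\xi_k}$ define the same spaces. Pass to a subsequence along which $\zeta_k\to\zeta\in[0,\infty]^E$ and all the projections $R_T$ converge. Let $V_T^\infty$ be the ranges of the limit projections. The set $Z=\{\zeta<\infty\}$ is nonempty. Let $V_T^Z$ be the spaces of the system $(e^\zeta a_j)$ on $Z$. Clearly $V_T^Z\subset V_T^\infty$.

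Conversely, any $v\in V_T^\infty$ is a limit of vectors $e^{\zeta_k}\sum_{j\in T}\sum_{I\in\pi_j}c_{k,j,I}1_Ia_j$. By pointwise linear independence, $e^{\zeta_k(y)}c_{k,j,I}$ is bounded for every $y\in I$. Hence $c_{k,j,I}\to0$ unless $I\subset Z$, and so $1_Zv\in V_T^Z$. Thus $V_T^\infty$ is the direct sum of $V_T^Z$ and a space supported off $Z$.

The limit kernels $C_T$ therefore have no entries between $Z$ and its complement, and the minimization defining $\ell_T$ splits accordingly. By continuity, $b_{\xi_k}$ converges on $Z$ to the level of the system on $Z$. But $\max\xi_k\to\infty$, so $\xi_k>0$ on $Z$ for large $k$. The level of the system on $Z$ is thus a constant $b^*\ge1$, contrary to Lemma 3. ∎

**Lemma 5.** Let $r=1$, $d\in\{2,3\}$, and let $k\ge2$ be an integer. There are an integer $M\ge k$ and at least $Mk/2$ congruent closed cubes in $[0,1]^d$ such that:

(i) their projections on each axis are pairwise disjoint;

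(ii) for each cube, some $f\in cM^\beta\mathcal A$, with smooth components supported in $(0,1)$, equals 1 on that cube and 0 on the others;

(iii) $\log M\le c(\log k)^2$ if $d=3$, and $\log M\le ck^\beta\log k$ if $d=2$.

**Proof.** Put $h=\lceil\beta\log_2k\rceil$ if $d=3$ and $h=\lceil k^\beta\rceil$ if $d=2$. Then $M=5(2k+1)^{2h+2}$ satisfies (iii).

Take a maximal $d$-partite $d$-uniform hypergraph with $M$ vertices in each part, degrees at most $k$, and no Berge cycle of length at most $2h+2$. A ball of radius $2h+2$ has at most $M/5$ vertices. If every part had more than $M/2$ vertices of degree less than $k$, we could choose one from each part at mutual distances exceeding $2h+2$ and add an edge. So there are at least $Mk/2$ edges.

Fix an edge $e$. To a vertex $v$ at distance $i\le h$ from $e$, assign

$$\chi(v)=\tfrac13(-\tfrac12)^i\quad(d=3),\qquad\chi(v)=\tfrac12(-1)^i(1-i/h)\quad(d=2),$$

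and assign 0 to the remaining vertices. Write $\chi(e')=\sum_{v\in e'}\chi(v)$, so that $\chi(e)=1$. If $e'\ne e$ is at distance $i\le h$ from $e$, the absence of short cycles shows that it has just one vertex at distance $i$. Its other vertices are at distance $i+1$. It follows that $|\chi(e')|\le k^{-\beta}$ for all $e'\neq e$.

Divide the $j$-th axis into intervals $I_v$ of length $1/M$, indexed by the vertices of the $j$-th part. In the middle third of $I_v$, choose nonoverlapping intervals $I_{v,e'}$ of length $1/(3Mk)$, one for each edge $e'\ni v$. The cube of $e'$ is the product of the middle thirds of its $d$ intervals. This gives (i).

Fix a smooth function supported in $(0,1)$ and equal to 1 on $[\frac13,\frac23]$, and let $\psi_I$ be its copy rescaled to an interval $I$. Let $j(v)$ be the part containing $v$, and let $v(e')$ be the vertex of $e'$ in the first part. The function

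$$f(x)=\sum_v\chi(v)\psi_{I_v}(x_{j(v)})-\sum_{e'\ne e}\chi(e')\psi_{I_{v(e'),e'}}(x_1)$$

has the values required in (ii). Its components have Hölder norm at most $c\{M^\beta+k^{-\beta}(Mk)^\beta\}$. ∎

**Proof of Theorem 3.** Put $N=\lceil DK\rceil$, and index the vectors by a set $E_0$. Write each as $\Psi_y=\sum_{j=1}^qu_j(y)\mathbf e_{i_j(y)}$, allowing zero coefficients, where the $\mathbf e_i$ are the unit vectors of $R^D$. Let $\pi_j$ be the partition by the value of $i_j$. There are at most $qD$ blocks in all. Since $\log D\le\Lambda\le2\log D$, for large $D$ the set of Lemma 1 satisfies

$$|E|\ge\tfrac12DK\exp(-2^q\Lambda^{1-2a})\ge4qD.$$

For $u\le\Lambda$ we have $\varphi(u)\le2t^2\sqrt{u\Lambda}$. Induction gives $\varphi_k(1)\le4t^4\Lambda^{1-2^{-k}}\le\Lambda$ for $k\le q$. In particular

$$\varphi_q(1)\le64\Lambda^{1-2^{-q-1}}\le\Lambda^{1-2a}.$$

Let $e_0,\dots,e_q$ be the unit vectors of $R^{q+1}$. For $\varepsilon>0$, apply Lemma 4 to the system $a_j(y)=u_j(y)e_0+\varepsilon e_j$. Let $R$ be the projection $R_{\{1,\dots,q\}}$ of the rescaled system. Since $b\le1$ and $R=\sum_TC_T$, (11) gives

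$$\sum_y|R(y,z)|\le2^q\exp(\Lambda^{1-2a})\le K/2-1\qquad(z\in E).$$

The trace of $R$ is at most $qD$. Hence some $z$ with $\xi(z)=0$ has $\operatorname{tr}R(z,z)\le2qD/|E|\le\frac12$. Put

$$w=(w_0,\dots,w_q)=e^{-\xi}(1-R)(1_{\{z\}}e_0).$$

Then $w_0(z)\ge\frac12$ and $\sum_y|w(y)|\le K/2$. Orthogonality to the range of $R$ gives

$$\sum_{y\in I}\{u_j(y)w_0(y)+\varepsilon w_j(y)\}=0$$

for every block $I$ of every $\pi_j$. Let $\varepsilon\to0$ along a sequence on which $z$ is fixed and $w$ converges. In the limit $\sum_yw_0(y)\Psi_y=0$. Dividing by $w_0(z)$ gives the required representation of $\Psi_z$. ∎

**Proof of Theorem 1.** Let $M$ be the power of 2 with $M^{2\beta+r}\le n<(2M)^{2\beta+r}$, and divide $[0,1]^r$ into $M^r$ equal cubes. Put $q=\binom dr\binom{r+l}{r}$ and $D=qM^r$. Let $\Psi(x)\in R^D$ list the numbers $1_I(x_J)x_J^{\,\mathbf k}$, over all sets $J$, all cubes $I$ and all monomials of degree $|\mathbf k|\le l$. At most $q$ of these numbers are nonzero.

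Take $K$ as in Theorem 3. Say that points $x_1,\dots,x_s$ *represent* $x$ if

$$\Psi(x)=\sum_iw_i\Psi(x_i)\quad\text{for some }w\text{ with }\sum_i|w_i|\le K. \tag{20}$$

By Taylor's theorem, every $f\in\mathcal A$ is uniformly within $cM^{-\beta}$ of a linear function of $\Psi$. Hence weights on the sample that satisfy (20) have

$$B_n(x,w)\le cKM^{-\beta}. \tag{21}$$

Put $N=\lceil DK\rceil$ and $s=\lceil NK\rceil$. Among any $s+1$ points, fewer than $N$ fail to be represented by the other $s$. Otherwise Theorem 3, applied to $N$ of the failures, would give a contradiction.

Let $p_M(x)$ be the probability that $s$ independent points with law $\mu$ do not represent $x$. Exchangeability gives

$$\int p_M\,d\mu\le N/(s+1)\le1/K.$$

This is summable as $M$ runs through the large powers of 2. So for $\mu$-almost every $x$ we have $p_M(x)\le\frac14$ for all large $M$. Fix such an $x$.

Form $g=\lfloor n/s\rfloor\ge cM^{2\beta}/K^2$ disjoint groups of $s$ observations. By Hoeffding's inequality, at least half of the groups represent $x$, except with probability at most $e^{-g/8}$. In that case average their weight vectors. The average satisfies (20). Since the supports are disjoint, it also satisfies $\sum w_i^2\le2K^2/g$. With (21) this gives $\Delta_n(x)\le cK^2M^{-\beta}$.

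In every case the choice $w=0$ shows that $\Delta_n(x)\le\binom dr$. Therefore

$$\{E\Delta_n(x)^p\}^{1/p}\le cK^2n^{-\gamma}+ce^{-g/(8p)}.$$

Since $D\le qn$ and $g$ exceeds a positive power of $n$, (4) follows with $\alpha=a/2$.

Given $X_1,\dots,X_n$, the bias of (3) is at most $L\Delta_n(x)$. By the Marcinkiewicz–Zygmund and Minkowski inequalities, its centered part has conditional $L_p$ norm at most

$$c_p\sigma\Big\{\sum_i W_{ni}(x)^2\Big\}^{1/2}\le c_p\sigma\Delta_n(x).$$

So (4) implies (5). ∎

**Proof of Theorem 2.** It suffices to treat $d=2,3$, since further coordinates can be set to zero. Start with the unit cube, of mass 1. At each stage, if the current cubes have side $s$, choose an integer $k\ge2s^{-2}$. Replace every cube by a rescaled copy of the family in Lemma 5, and divide its mass equally among the new cubes. Let $\mu$ be the limit measure. At every stage the cubes have pairwise disjoint projections on each axis.

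Fix $x$ in the support of $\mu$ and a stage, and let $Q$ be the new cube containing $x$. Then $\mu(Q)\le2/(Mk)$. Rescale the function of Lemma 5 to the parent of $Q$. Its components vanish on the projections of all other parents. After multiplication by a constant we obtain $m_1\in\mathcal A$ such that

$$m_1=\delta1_Q\ \text{ on the support of }\mu,\qquad\delta=c(s/M)^\beta.$$

Take $n=\lfloor Mk/\delta^2\rfloor$, which does not depend on $x$. The Kullback–Leibler divergence between the sample laws under $m=m_1$ and $m=0$ is $n\delta^2\mu(Q)/2\le1$. For two such laws, the error probabilities of any test sum to at least $1/(2e)$ ([18], Chapter 2). The minimax risk at $x$ is therefore at least $c\delta$.

Since $\beta(1-2\gamma)=\gamma$,

$$\delta n^\gamma\ge c(sk)^\gamma\ge ck^{\gamma/2}.$$

Moreover $1/s\le k\le M$, so $\log n\le c\log M$. By Lemma 5(iii), at all late stages $k\ge\exp(c\sqrt{\log n})$ if $d=3$, and $k\ge(\log n)^c$ if $d=2$. As $n\to\infty$ with the stage, (6) follows. ∎
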